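# The Price of Gradient Training in Self-Play Alignment: Tight Regret for Linear Rewards and Adaptive Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play methods for RLHF, such as Two-Agent Nash Policy Optimization (TANPO), explore by adding a bonus to the DPO loss. Their guarantees require a global minimizer of the resulting non-convex objective, while their implementations take gradient steps. We determine the cost of this difference for bounded $d$-dimensional linear rewards.

In our model, the learner reaches the policy only through $N$ calls that return samples, log-probabilities and gradients to precision $1/N$. It obtains $O(\log T)$ comparisons per prompt, and prompts may depend on earlier comparisons. Suppose that $T\ge d^3$, $T^4\le N\le e^{cd}$, and the KL coefficient satisfies $\alpha\le T^{-1/2}$. Up to logarithms of $T$, the minimax regret of the max-player is
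$$d\sqrt T\,(d/\log N)^{1/2}\quad\text{with one epoch},\qquad d\sqrt T\,(d/\log N)^{1/4}\quad\text{with any number of epochs}.$$
Two epochs attain the second rate. For polynomial $N$, the exponent of $d$ is therefore $3/2$ or $5/4$, against $1$ for global minimization.

For polynomial $N$ and every $\alpha\le c/\log N$, the one-epoch rate is $\min\{d^{3/2}\sqrt T,d^2/\alpha\}$. For i.i.d. prompts, $O(T)$ calls already give regret $\widetilde O(d\sqrt T)$. None of the upper bounds assumes coverage by the reference policy.

## 1 Introduction

Online Reinforcement Learning from Human Feedback (RLHF) must produce informative responses that the reference model rarely generates. A popular approach adds an exploration term to the loss of Direct Preference Optimization (DPO; Rafailov et al., 2023). The paper *Provably Efficient and Practical Self-Play for Better LLM Alignment*, cited below as [TANPO], divides this work between two agents. A max-player runs DPO, and a min-player also tries to make the max-player's responses unlikely. For linear rewards, its Theorem 1 gives regret $\widetilde O(\sqrt{dT\log|\mathcal R|})$, which is $\widetilde O(d\sqrt T)$ when the reward class $\mathcal R$ has log-size of order $d$.

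Two gaps separate this guarantee from the method as it is run. *First*, the proof needs the global minimizer of the min-player's objective. That objective is non-convex, and the max-player is always one of its stationary points. *Second*, the experiments revisit the prompts in a second epoch, which plays no role in the theory.

We therefore ask: *What regret can self-play achieve when it is trained by gradient methods, and can further epochs improve it?*

The table gives our answer for linear rewards, small $\alpha$ and polynomially many calls to the model. Section 5 states the exact ranges.

| Prompts | Training | Regret |
|---|---|---|
| adaptive | global minimization | $\widetilde O(d\sqrt T)$ |
| adaptive | gradient access, one epoch | $\widetilde\Theta(d^{3/2}\sqrt T)$ |
| adaptive | gradient access, two or more epochs | $\widetilde\Theta(d^{5/4}\sqrt T)$ |
| i.i.d. | gradient access, one epoch | $\widetilde O(d\sqrt T)$ |

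**Contributions.**

1. We prove unconditional lower bounds in this oracle model. They cover every loss, bonus, optimizer and initialization, with no limit on the parameter norm. In the hard instances, each prompt is the transcript of the earlier comparisons.

2. We show that TANPO's objective attains the one-epoch bound when it is optimized from suitable random starts. Occasionally playing an untrained start also gives regret $O(d^2\log^2T/\alpha)$, so KL regularization removes the usual extra dimension factor of randomized exploration.

3. We give a two-epoch algorithm that attains the exponent $5/4$. To our knowledge, no earlier method with polynomially many oracle calls went below $3/2$ against adaptive prompts and arbitrary response sets. The algorithm relies on relabeling old prompts and on charging regret only to the max-player.

**Related Works.** Appendix A discusses earlier results and the ideas we borrow.

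## 2 Preliminaries

**RLHF pipeline.** The reward of response $a$ to prompt $x$ is $r^*(x,a)=\langle\theta^*,\phi(x,a)\rangle$, where $\theta^*\in\mathbb R^d$, $\|\theta^*\|\le1$ and $\|\phi\|\le1$. A comparison prefers $a$ to $a'$ with probability $\sigma(r^*(x,a)-r^*(x,a'))$, with fresh noise each time, where $\sigma$ is the sigmoid. For $\alpha\in(0,1]$ and any $\theta\in\mathbb R^d$, put
$$\pi_\theta(a|x)\propto\pi_{\rm ref}(a|x)e^{\langle\theta,\phi(x,a)\rangle/\alpha},\qquad F_x(\theta)=\alpha\log\mathbb E_{a\sim\pi_{\rm ref}(\cdot|x)}e^{\langle\theta,\phi(x,a)\rangle/\alpha}.$$
The response set may be infinite. The function $F_x$ is convex, and $\nabla F_x(\theta)$ is the mean feature under $\pi_\theta$. At prompt $x$,
$$\alpha D_{\rm KL}(\pi_\theta\|\pi_{\theta'})=F_x(\theta')-F_x(\theta)-\langle\nabla F_x(\theta),\theta'-\theta\rangle,\tag{1}$$
$$\alpha D_{\rm KL}(\pi_\theta\|\pi_{\theta'})+\alpha D_{\rm KL}(\pi_{\theta'}\|\pi_\theta)=\langle\nabla F_x(\theta')-\nabla F_x(\theta),\theta'-\theta\rangle.\tag{2}$$

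**Two-Agent Zero-Sum Games.** As in [TANPO], the payoff $V_x(\pi,\mu)$ is the KL-regularized reward of $\pi$ minus that of $\mu$. The equilibrium is $(\pi^*,\pi^*)$ with $\pi^*=\pi_{\theta^*}$, and its value is zero.

**Performance Metric.** If the max-player uses $\pi^t$ on prompt $x_t$, then
$$\mathrm{Regret}(T)=-\sum_{t=1}^T\min_\mu V_{x_t}(\pi^t,\mu)=\sum_{t=1}^T\alpha D_{\rm KL}\big(\pi^t(\cdot|x_t)\,\|\,\pi^*(\cdot|x_t)\big).$$
We call the $t$-th term $\mathrm{reg}_t$. Prompts are *adaptive*: $x_t$ may depend on the earlier prompts, compared pairs and labels. This includes the i.i.d. prompts of [TANPO].

Throughout, $T\ge\max\{d,3\}$, $F_t=F_{x_t}$ and $D=d\log(1+T)$. The symbol $\lesssim$ hides absolute constants, and tildes hide powers of $\log T$. The vectors $g,g_1,g_2,\dots$ are fresh standard Gaussians.

## 3 Theory-Motivated Algorithm

### 3.1 Setup

We model gradient training by extending the sampling oracle of Foster et al. (2025).

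**Definition 1** (Gradient access). A *call* at $(x,\theta)$, with $\theta\in\mathbb R^d$ arbitrary, returns:

- a response $a\sim\pi_\theta(\cdot|x)$ and its feature $\phi(x,a)$;
- $F_x(\theta)$ and $\nabla F_x(\theta)$, each with error at most $1/N$.

An *$(N,K)$-learner* makes at most $N$ calls and has no other access to $\phi$. In round $t$ it sees $x_t$, makes calls, and answers with a generated response. The law of this answer, given $x_t$ and the past, is $\pi^t$. The learner may then make further calls and compare generated responses, using at most $Kt$ comparisons by the end of round $t$. Calls and comparisons may concern any prompt seen so far.

A *one-epoch* learner makes its calls in round $t$ only on $x_t$, and before that round's comparisons.

We have $\alpha\log(\pi_\theta/\pi_{\rm ref})(a|x)=\langle\theta,\phi(x,a)\rangle-F_x(\theta)$. One call per prompt therefore suffices to differentiate any loss built from the log-probability ratios of generated responses. The model covers SGD, Adam, Langevin dynamics, ensembles and rejection sampling. Internal computation is unrestricted.

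### 3.2 Theoretical Algorithm Framework

Let $z_s$ be the feature difference of the pair compared in round $s$, and let $y_s\in\{\pm1\}$ be its label. Let $\psi(u)=-\log\sigma(u)$ on $[-2,2]$, continued outside by its second-order Taylor polynomials at $\pm2$. Define
$$L_t(\theta)=\sum_{s<t}\psi(y_s\langle\theta,z_s\rangle)+\tfrac12\|\theta\|^2,\qquad \Sigma_t=4I+\sum_{s<t}z_sz_s^\top.$$
On the unit ball, $L_t$ is the DPO loss with weight decay. Everywhere,
$$\Sigma_t/10\preceq\nabla^2L_t\preceq\Sigma_t/4.\tag{3}$$

The max-player uses $\theta_t=\arg\min L_t$, which requires no calls. Up to an additive constant, TANPO's min-player objective on the current prompt is
$$G_t(\theta)=\eta\big(L_t(\theta)-L_t(\theta_t)\big)-J_t(\theta),\qquad J_t(\theta)=\alpha D_{\rm KL}\big(\pi_{\theta_t}(\cdot|x_t)\,\|\,\pi_\theta(\cdot|x_t)\big).\tag{4}$$
The bonus $J_t$ is convex and nonnegative, and $J_t(\theta^*)=\mathrm{reg}_t$. Both terms of (4) have zero gradient at $\theta_t$, and this can trap the min-player.

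**Proposition 1** (Warm starts can fail). *For $\alpha\le1/10$, there is an instance with $d=1$ and one prompt with the following property. Let $\eta>e^{-1/(4\alpha)}/\alpha$, and in each round let the min-player be the limit of gradient flow on $G_t$ from a point within $1/4$ of $\theta_t$. If one response from each player is compared, then $\mathbb E\,\mathrm{Regret}(T)\ge T/5$ for all $T\le e^{1/(2\alpha)}/4$.*

*Proof.* We adapt the two-response example of Xie et al. (2024). Take $\phi(a)=a\in\{0,1\}$, $\theta^*=1$ and $\pi_{\rm ref}(1)/\pi_{\rm ref}(0)=e^{-1/(2\alpha)}$. Until response $1$ appears, we have $\theta_t=0$, and $G_t''\ge\eta-e^{-1/(4\alpha)}/\alpha>0$ on $(-\infty,1/4]$. Both players then equal $\pi_{\rm ref}$, and $\mathrm{reg}_t\ge\frac12-\alpha\log2-e^{-5}\ge\frac25$ by (1). With probability at least $1/2$, response $1$ never appears. ∎

## 4 Implementation-Friendly Algorithms

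Both algorithms take a number $n$ of random directions. Write $\log_+n=\max\{1,\log n\}$ and $\Gamma_n=1+d/\log_+n$.

### 4.1 TANPO with Random Starts

Set
$$\beta=5\big(1+\sqrt{D+4\log T}\big),\qquad \nu=\beta/\sqrt{\log_+n},\qquad \eta=\beta^{-1}\sqrt{D/(\Gamma_nT)}.$$

---

**Algorithm 1** (one epoch). In round $t$:

1. Answer $x_t$ with $\pi_{\theta_t}$, where $\theta_t=\arg\min L_t$.
2. Choose the min-player $\theta'_t$ by a fair coin.
   - *Heads:* set $\theta_t'=\theta_t+\beta\Sigma_t^{-1/2}g$.
   - *Tails:* draw $n$ starts $\theta^{(i)}=\theta_t+\nu\Sigma_t^{-1/2}g_i$. Run any optimizer that returns $\theta'_t$ with $G_t(\theta'_t)\le\min_iG_t(\theta^{(i)})+e_t$, where $e_t\ge0$ has conditional mean at most $1/T$.
3. Compare one response from $\pi_{\theta_t}$ with one from $\pi_{\theta'_t}$.

---

Descent from the best start qualifies, wherever it stops. The min-player may leave the unit ball.

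### 4.2 Data Diversity and a Second Epoch

The gradient of the bonus vanishes at $\theta_t$. It is informative at a model that answers $x_t$ well and whose estimation noise is independent of $x_t$. A second epoch with fresh labels supplies such a model after the fact. We evaluate the bonus gradient there and give it to the *max-player*.

Set
$$K_0=\lceil20\log T\rceil,\quad R=T(2+\log K_0),\quad M=RT,\quad B=\lceil T/\sqrt{\Gamma_n}\rceil,\quad\gamma=(B\Gamma_n)^{-1/2}.$$

The routine $\mathrm{Probe}(x,\Sigma)$ draws $u_i=\Sigma^{-1/2}g_i$, $a_i\sim\pi_{Mu_i}(\cdot|x)$ and $a_i'\sim\pi_{-Mu_i}(\cdot|x)$ for $i\le n$. It keeps the most diverse pair, meaning the one whose feature difference $z$ maximizes $\|z\|_{\Sigma^{-1}}$. It compares this pair $K_0$ times and returns $z$ together with
$$Y=\sum_{j=1}^{K_0}\frac{\mathbf 1\{\text{the first }j\text{ labels are }+1\}-\mathbf 1\{\text{the first }j\text{ labels are }-1\}}{j}.$$
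We have $\log\frac p{1-p}=\sum_{j\ge1}(p^j-(1-p)^j)/j$, and preference probabilities lie in $[0.11,0.89]$. Hence
$$|Y|\le1+\log K_0,\qquad\big|\mathbb E[Y\mid z]-\langle\theta^*,z\rangle\big|\lesssim T^{-2}.\tag{5}$$

---

**Algorithm 2** (two epochs). Split the rounds into blocks of length $B$, the last possibly shorter. Start with $U=0$.

*First epoch, in round $t$:*

1. Answer $x_t$ with $\pi_{\theta_t}$, where $\theta_t=\Sigma_t^{-1}\big(\sum_{s<t}z_sY_s+\gamma U\big)$.
2. Set $(z_t,Y_t)=\mathrm{Probe}(x_t,\Sigma_t)$.

*Second epoch, at the end of each block $\mathcal I$:*

3. Start from $\Lambda=4I$. For $s\in\mathcal I$ in order, set $(z_s',Y_s')=\mathrm{Probe}(x_s,\Lambda)$ and add $z_s'z_s'^\top$ to $\Lambda$.
4. Fit $\tilde\theta=\Lambda^{-1}\sum_{s\in\mathcal I}z_s'Y_s'$.
5. For $s\in\mathcal I$, let $v_s$ be the oracle's value of $\nabla J_s(\tilde\theta)=\nabla F_s(\tilde\theta)-\nabla F_s(\theta_s)$. Add $\sum_{s\in\mathcal I}v_s$ to $U$.

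---

Every fit in Algorithm 2 is a least-squares problem.

## 5 Theoretical Analysis

### 5.1 Regret Upper Bounds

**Theorem 1** (One epoch). *For adaptive prompts and every $\alpha\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\lesssim\min\Big\{d\sqrt{\Gamma_nT}\,\log T,\ \frac{d^2\log^2T}{\alpha}\Big\}.$$
*If $\theta_t'$ is instead a global minimizer of $G_t$ in every round, the first bound holds with $\Gamma_n$ replaced by $1$, both there and in $\eta$.*

**Theorem 2** (Two epochs). *Let $\alpha\in(0,1]$, and let calls have precision $T^{-4}$.*

*(a) For adaptive prompts, Algorithm 2 uses $O(nT)$ calls and $2K_0$ comparisons per prompt, and*
$$\mathbb E\,\mathrm{Regret}(T)\lesssim d\,\Gamma_n^{1/4}\sqrt T\,\log^2T.$$

*(b) Suppose the prompts are drawn in advance, for example i.i.d. Then the first epoch alone, with $U=0$ and $n=1$, has $\mathbb E\,\mathrm{Regret}(T)\lesssim d\sqrt T\log T$.*

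With $j$ blocks, the second-epoch fits cost about $d\sqrt{jT}$ in total. The delay before they arrive costs about $d\sqrt{\Gamma_nT/j}$. Balancing these two costs gives the fourth root.

### 5.2 Regret Lower Bounds

**Theorem 3** (The price of gradient access). *There are absolute constants $c,C_0>0$ with the following property. Let $T\ge d^3$, $N\ge T^4$, $K\ge1$ and $\Gamma:=d/\log N\ge C_0$.*

*(a) If $\alpha\le c/\log N$, every one-epoch $(N,K)$-learner has an instance with adaptive prompts on which*
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac cK\min\Big\{d\sqrt{\Gamma T},\ \frac{d\,\Gamma}{\alpha}\Big\}.$$

*(b) If $\alpha\le T^{-1/2}$, every $(N,K)$-learner has an instance with adaptive prompts on which*
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac cK\,d\,\Gamma^{1/4}\sqrt T.$$

Each hard prompt hides one good response whose feature correlates with the learner's current estimation error. The learner cannot predict that direction. Later data do expose it, so a learner that revisits prompts eventually finds the response and learns about $\theta^*$ from its feature. Part (b) adds just enough noise to the hidden feature to limit this leak.

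**Corollary 1** (Minimax rates). *Under the conditions on $T,N,d$ in Theorem 3, take $K=2K_0$ and adaptive prompts.*

- *For $\alpha\le T^{-1/2}$, the minimax regret is $\widetilde\Theta(d\,\Gamma^{1/2}\sqrt T)$ over one-epoch $(N,K)$-learners, and $\widetilde\Theta(d\,\Gamma^{1/4}\sqrt T)$ over all $(N,K)$-learners.*
- *For $N=T^{O(1)}$ and $\alpha\le c/\log N$, the one-epoch minimax regret is $\widetilde\Theta(\min\{d^{3/2}\sqrt T,d^2/\alpha\})$.*

*Proof.* Take $n=\lfloor\sqrt N\rfloor$, so that $\Gamma_n\asymp\Gamma$ and $O(nT)$ calls fit in the budget. In Algorithm 1, return the start with the smallest reported objective. The reported value at $\theta$ has error at most $(2+\|\theta-\theta_t\|)/N$, so the condition on $e_t$ holds. Now apply Theorems 1–3. ∎

**Remark** (Linear bandits). The $\sqrt T$ lower bounds also hold for linear bandits with adaptive action sets, unit Gaussian noise and access through an exact linear optimization oracle; see the end of Appendix B.3. Thus the $\widetilde O(d^{3/2}\sqrt T)$ regret of Thompson sampling is optimal up to logarithms among algorithms that make polynomially many oracle calls, each on the current action set.

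## 6 Conclusion

For linear rewards, adaptive prompts and small $\alpha$, polynomially many gradient calls cannot reproduce the guarantee of global minimization. Up to logarithms, the loss is a factor $d^{1/2}$ with one epoch and $d^{1/4}$ with two. Further epochs do not reduce it.

The lower bounds concern oracle access and do not constrain methods that exploit an explicit description of the features. They also need adaptive prompts, so they do not explain the second-epoch experiment of [TANPO], whose prompts are fixed. We leave open the multi-epoch rate for larger $\alpha$. We report no experiments.

## A Related Works

### A.1 Theoretical Studies about RLHF

The value-biased objectives of Liu et al. (2023), Xie et al. (2024), Cen et al. (2024) and [TANPO] are analyzed at their global optima. Logarithmic regret is known with explicit confidence bonuses or minimax oracles (Zhao et al., 2025; Wu et al., 2026; Nan et al., 2026). For linear rewards, the bound of Zhao et al. is $\widetilde O(d^2/\alpha)$, which Theorem 1 attains with gradient access alone. Greedy sampling needs no bonus, but its coverage-free bounds are exponential in $1/\alpha$ (Wang et al., 2026).

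The closest work is Foster et al. (2025). They introduce the sampling oracle and prove coverage-based and ETH-based hardness when queried parameters stay in the policy class. We allow arbitrary parameters and gradients. Efficient learning is then possible, and the question becomes its exact statistical cost.

### A.2 Efficient Algorithms for Linear Bandits

The gap between $d\sqrt T$ for optimism and $d^{3/2}\sqrt T$ for efficient methods goes back to Dani et al. (2008). It recurs in Agrawal and Goyal (2013) and Zhu et al. (2022). Hamidi and Bayati (2020) prove lower bounds for Thompson sampling itself, using action sets aligned with its estimation error. Wu and Sun (2023) apply randomization to preference feedback. Hanna et al. (2023) reduce i.i.d. contexts to a fixed action set, in the same spirit as Theorem 2(b).

We borrow the following ideas:

- optimism of a Gaussian perturbation through convexity (Abeille and Lazaric, 2017);
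- information-theoretic control of selection bias (Russo and Zou, 2016);
- hiding a long direction behind a ball, as in lower bounds for approximating diameters (Brieden et al., 2001);
- accumulating a value bonus over past contexts (Zhang, 2022), and learning from better actions found in hindsight (Bärmann et al., 2017);
- the series estimator behind (5), which truncates inverse binomial sampling (DeGroot, 1959).

## B Theoretical Analysis

Standard facts are collected in Appendix B.4.

### B.1 Proof of Theorem 1

We start with the lemma that gives the logarithmic rate.

**Lemma B.1** (Decoupling). *Fix a prompt, $\theta$ and $\Sigma\succ0$. Let $\Delta=\beta\Sigma^{-1/2}g$. Given $g$, draw $a\sim\pi_\theta$ and $a'\sim\pi_{\theta+\Delta}$ independently, and put $z=\phi(a')-\phi(a)$. Then*
$$\mathbb E\,\alpha D_{\rm KL}(\pi_\theta\|\pi_{\theta+\Delta})\le\frac{\beta^2}{2\alpha}\,\mathbb E\|z\|^2_{\Sigma^{-1}}.$$

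*Proof.* Let $P$ be the law of $(g,a,a')$, and let $Q=\mathcal N(0,I)\otimes\pi_\theta\otimes\pi_\theta$. The function
$$f=\langle\Delta,z\rangle/\alpha-\beta^2\|z\|_{\Sigma^{-1}}^2/(2\alpha^2)$$
satisfies $\mathbb E_Qe^f=1$. The Donsker–Varadhan inequality gives
$$\mathbb E_Pf\le D_{\rm KL}(P\|Q)=\mathbb E\,D_{\rm KL}(\pi_{\theta+\Delta}\|\pi_\theta).$$
By (2), $\mathbb E_P\langle\Delta,z\rangle/\alpha$ is the expected sum of the divergences in both directions. One of them cancels with the right side, and the claim remains. ∎

**Confidence.** We have $\nabla L_t(\theta^*)=\theta^*+\sum_{s<t}\epsilon_sz_s$, where $\epsilon_s=\sigma(\langle\theta^*,z_s\rangle)-\mathbf 1\{y_s=1\}$. By (3) and Lemma B.3, with probability at least $1-T^{-2}$,
$$\|\theta_t-\theta^*\|_{\Sigma_t}\le10\|\nabla L_t(\theta^*)\|_{\Sigma_t^{-1}}\le\beta.\tag{6}$$
By (2) and strong convexity, we always have $\mathrm{reg}_t\le2\|\theta_t-\theta^*\|\le2(2T+1)$. Rounds violating (6) therefore contribute $O(1)$ in expectation.

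From now on, condition on the past and on $x_t$, and assume (6). Let $w_t^2$ be the conditional mean of $\|z_t\|^2_{\Sigma_t^{-1}}$. Given either side of the coin, that mean is at most $2w_t^2$. Lemma B.3 gives $\mathbb E\sum_tw_t^2\le2D$.

**Optimism.** Let $v=\nabla J_t(\theta^*)$. Convexity and (6) imply, for any $\lambda>0$,
$$J_t(\theta_t+\lambda\Sigma_t^{-1/2}g)\ge\mathrm{reg}_t+\lambda\langle\Sigma_t^{-1/2}v,g\rangle-\beta\|v\|_{\Sigma_t^{-1}}.$$
By Lemma B.4(i),
$$\mathbb P\big(J_t(\theta_t+\lambda\Sigma_t^{-1/2}g)\ge\mathrm{reg}_t\big)\ge\tfrac14e^{-\beta^2/\lambda^2}.\tag{7}$$

**The logarithmic bound.** Take $\lambda=\beta$ in (7). Since $J_t\ge0$, Lemma B.1 gives $\mathrm{reg}_t\lesssim\beta^2w_t^2/\alpha$. The expected sum is $O(\beta^2D/\alpha)$.

**The $\sqrt T$ bound.** On tails, put $\Delta=\theta_t'-\theta_t$ and $\bar z=\nabla F_t(\theta_t')-\nabla F_t(\theta_t)$. By (2) and (3),
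$$G_t(\theta'_t)\ge\frac\eta{20}\|\Delta\|_{\Sigma_t}^2-\|\Delta\|_{\Sigma_t}\|\bar z\|_{\Sigma_t^{-1}}\ge-\frac5\eta\|\bar z\|^2_{\Sigma_t^{-1}}.$$
By (7) with $\lambda=\nu$, some start has $J_t(\theta^{(i)})\ge\mathrm{reg}_t$ with probability at least $1-e^{-1/(4e)}$. On that event, the upper bound in (3) yields
$$\mathrm{reg}_t\le\frac{\eta\nu^2}8\max_i\|g_i\|^2+\frac5\eta\|\bar z\|^2_{\Sigma_t^{-1}}+e_t.$$
The right side is nonnegative. Taking expectations and using Jensen's inequality and Lemma B.4(ii), we obtain
$$\mathrm{reg}_t\lesssim\eta\beta^2\Gamma_n+w_t^2/\eta+1/T.$$
The expected sum is $O(\beta\sqrt{D\Gamma_nT})$.

For a global minimizer, use $G_t(\theta'_t)\le G_t(\theta^*)\le\eta\beta^2/8-\mathrm{reg}_t$ in place of the starts. ∎

### B.2 Proof of Theorem 2

By (5), all of $\theta_t,\tilde\theta,\theta^*$ have norm at most $R$. Define the seminorm
$$h_s(u)=\sup_{\|\theta\|,\|\theta'\|\le R}\langle\nabla F_s(\theta)-\nabla F_s(\theta'),u\rangle.$$

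**Lemma B.2** (Probing). *Let $z$ be returned by $\mathrm{Probe}(x_s,\Sigma)$, and let $w^2=\mathbb E\|z\|_{\Sigma^{-1}}^2$. For all $\|\theta\|,\|\theta'\|\le R$,*
$$\mathbb E\,h_s(\Sigma^{-1/2}g)\le\sqrt d\,w+4/T,\qquad\|\nabla F_s(\theta)-\nabla F_s(\theta')\|_{\Sigma^{-1}}\lesssim\sqrt{\Gamma_n}\,w+1/T.$$

*Proof.* Monotonicity of $\nabla F_s$ gives $\langle\nabla F_s(\theta)-\nabla F_s(Mu),u\rangle\le2R/M$. Applying this to $u_i$ and $-u_i$,
$$h_s(u_i)\le\langle\nabla F_s(Mu_i)-\nabla F_s(-Mu_i),u_i\rangle+\tfrac4T\le\|g_i\|\,\mathbb E\big[\|z\|_{\Sigma^{-1}}\mid g_1,\dots,g_n\big]+\tfrac4T.$$
The first claim follows from $i=1$ and Cauchy–Schwarz.

For the second, put $v=\nabla F_s(\theta)-\nabla F_s(\theta')$, so that $|\langle v,u_i\rangle|\le h_s(u_i)$. Lemma B.4(ii) gives
$$\sqrt{\log_+n}\,\|v\|_{\Sigma^{-1}}\lesssim\mathbb E\max_ih_s(u_i)\lesssim\sqrt{d+\log n}\;w+1/T.\qquad∎$$

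Let $\tilde\theta$ be the second-epoch fit for the block containing $s$. By (1), at prompt $x_s$,
$$\mathrm{reg}_s=\alpha D_{\rm KL}(\pi_{\tilde\theta}\|\pi^*)-\alpha D_{\rm KL}(\pi_{\tilde\theta}\|\pi_{\theta_s})+\langle\nabla J_s(\tilde\theta),\theta^*-\theta_s\rangle.$$
Using (2) and the precision of the oracle,
$$\mathrm{Regret}(T)\le\underbrace{\sum_sh_s(\tilde\theta-\theta^*)}_{\rm(I)}+\underbrace{\sum_s\langle v_s,\theta^*-\theta_s\rangle}_{\rm(II)}+O(1).\tag{8}$$
By (5), each probe value has the form $Y=\langle\theta^*,z\rangle+\epsilon+b$. Here $\epsilon$ is conditionally centered, $|\epsilon|\le\varsigma:=2(1+\log K_0)$, and $|b|\lesssim T^{-2}$.

**To bound (I).** Fix a block $\mathcal I$. Its second-epoch pairs are chosen without using second-epoch labels. Conditionally on its prompts and on these pairs, the noises $\epsilon'_r$ are therefore independent and centered. With $\Lambda$ the final matrix,
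$$\tilde\theta-\theta^*=\Lambda^{-1}\sum_{r\in\mathcal I}\epsilon'_rz'_r+u_0,\qquad u_0=\Lambda^{-1}\Big(\sum_{r\in\mathcal I}b'_rz'_r-4\theta^*\Big),\qquad\|u_0\|_\Lambda\lesssim1.$$

Let $\Lambda_s\preceq\Lambda$ be the matrix used to probe $x_s$. Replacing the $\epsilon'_r$ by standard Gaussians gives a vector with covariance at most $\Lambda_s^{-1}$. A standard Gaussian multiple of $u_0$ has covariance at most $\|u_0\|_\Lambda^2\Lambda_s^{-1}$. Lemma B.4(iii) and Lemma B.2 then give
$$\mathbb E\,h_s(\tilde\theta-\theta^*)\lesssim\varsigma\,\mathbb E\,h_s(\Lambda_s^{-1/2}g)\lesssim\varsigma\Big(\sqrt{d\,\mathbb E\|z'_s\|^2_{\Lambda_s^{-1}}}+1/T\Big).\tag{9}$$
By Lemma B.3 and Cauchy–Schwarz, a block contributes $O(\varsigma\sqrt{BdD})$. There are $O(\sqrt{\Gamma_n})$ blocks, so
$$\mathbb E\,{\rm(I)}\lesssim\varsigma\,\Gamma_n^{1/4}\sqrt{dDT}.\tag{10}$$

**To bound (II).** Put $\Delta_s=\theta_s-\theta^*$ and $\Psi_s=\|\Delta_s\|_{\Sigma_s}^2$. Fix a block $\mathcal I=\{p,\dots,q-1\}$. At index $q$, these symbols denote the values before $U$ is updated.

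Take $p\le s\le e\le q$. Let $Z$ have rows $z_s,\dots,z_{e-1}$, and let $\epsilon,b$ collect the corresponding noises and biases. Then
$$\Sigma_s(\Delta_e-\Delta_s)+Z^\top Z\Delta_e=Z^\top(\epsilon+b).$$
Taking the inner product with $2\Delta_e$ gives
$$\Psi_e-\Psi_s+\|\Delta_e-\Delta_s\|_{\Sigma_s}^2+\|Z\Delta_e\|^2=2\langle\epsilon+b,Z\Delta_e\rangle.\tag{11}$$

For fixed $s$ and $u$, the process
$$\exp\Big(\frac{2\langle\epsilon,Zu\rangle-\frac12\|Zu\|^2}{4\varsigma^2}\Big)$$
is a supermartingale in $e$. Integrate it over $u\sim\mathcal N(\Delta_s,4\varsigma^2\Sigma_s^{-1})$ and complete the square. Ville's inequality and a union bound over $s$ show that, with probability at least $1-T^{-3}$, for all blocks and all $s,e,u$,
$$2\langle\epsilon,Zu\rangle\le\tfrac12\|Zu\|^2+\tfrac12\|u-\Delta_s\|^2_{\Sigma_s}+2\varsigma^2\log\frac{\det\Sigma_e}{\det\Sigma_s}+16\varsigma^2\log T.$$
The complementary event contributes $O(1)$ to $\mathbb E\,{\rm(II)}$. Also $2\langle b,Zu\rangle\le\frac12\|Zu\|^2+O(1)$. Substituting $u=\Delta_e$ into these bounds and using (11),
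$$\Psi_e-\Psi_s+\tfrac12\|\Delta_e-\Delta_s\|^2_{\Sigma_s}\le2\varsigma^2\log\frac{\det\Sigma_e}{\det\Sigma_s}+O(\varsigma^2\log T).\tag{12}$$

Let $\varrho=\max_{s\in\mathcal I}\|\Delta_q-\Delta_s\|_{\Sigma_s}$, attained at $s_0$. Adding (12) for $(p,s_0)$ and $(s_0,q)$ gives
$$\Psi_q+\varrho^2/2\le\Psi_p+A_{\mathcal I},\qquad A_{\mathcal I}=2\varsigma^2\log\frac{\det\Sigma_q}{\det\Sigma_p}+O(\varsigma^2\log T).$$
Put $\Omega_{\mathcal I}=\sum_{s\in\mathcal I}\|v_s\|_{\Sigma_s^{-1}}$. After $U$ is updated, the potential becomes
$$\Psi_q^+\le\Psi_q+2\gamma\sum_{s\in\mathcal I}\langle v_s,\Delta_q\rangle+\gamma^2\Omega_{\mathcal I}^2.$$
Consequently,
$$-2\gamma\sum_{s\in\mathcal I}\langle v_s,\Delta_s\rangle\le\Psi_q-\Psi_q^++\gamma^2\Omega_{\mathcal I}^2+2\gamma\varrho\,\Omega_{\mathcal I}\le\Psi_p-\Psi_q^++A_{\mathcal I}+3\gamma^2\Omega_{\mathcal I}^2.$$

Now sum over blocks. The potentials telescope, with $\Psi_1\le4$, and $\sum_{\mathcal I}A_{\mathcal I}\lesssim\varsigma^2D$. The second bound of Lemma B.2 is uniform in $\theta,\theta'$, so it applies to $v_s$ even though $\tilde\theta$ is chosen later. The oracle error in $v_s$ is absorbed by its $1/T$ term. Together with Lemma B.3, this gives $\mathbb E\sum_{\mathcal I}\Omega_{\mathcal I}^2\lesssim B\Gamma_nD$. Hence
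$$\mathbb E\,{\rm(II)}\lesssim\varsigma^2D/\gamma+\gamma B\Gamma_nD\lesssim\varsigma^2D\,\Gamma_n^{1/4}\sqrt T.\tag{13}$$

**Combining (I) and (II).** Since $\varsigma^2\lesssim\log T$, equations (8), (10) and (13) prove (a).

For (b), the prompts and all first-epoch pairs are chosen without using any label. The argument for (9) therefore applies to $\theta_t$ and $\Sigma_t$, and gives
$$\mathbb E\,\mathrm{reg}_t\le\mathbb E\,h_t(\theta_t-\theta^*)\lesssim\varsigma\Big(\sqrt{d\,\mathbb E\|z_t\|^2_{\Sigma_t^{-1}}}+1/T\Big).$$
The sum is $O(\varsigma\sqrt{dDT})$. ∎

### B.3 Proof of Theorem 3

Write $\ell=\log N$. Set $\delta=1$ for one-epoch learners and $\delta=(100\Gamma)^{-1/4}$ for general learners. Taking $C_0$ large makes $d$ and $N$ large.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Suppose that $\varepsilon,s\in(0,1/2]$ satisfy*
$$\delta^2\varepsilon^2d\ge C\ell,\qquad\delta s\ge C\alpha\varepsilon^2d.\tag{14}$$
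*Put $Q=\varepsilon^2d^3/(s^2\ell)$. Then there is a distribution over instances under which $\mathbb E\,\mathrm{reg}_t\gtrsim\delta s$ whenever $K(t-1)\le Q$.*

*Proof.* **The instance.** Set
$$\tau=s/\sqrt d,\qquad\rho=\sqrt{\ell/d}\,/\varepsilon,\qquad\lambda=4\varepsilon^2d+3\ell.$$
Then $\tau^2\rho^2Q=d$, and (14) gives $\rho\le\delta/\sqrt C$ and $\alpha\lambda\le5\delta s/C$.

Draw $\vartheta\sim\mathcal N(0,I_d)$ and put $\theta^*=\tau\vartheta$. We condition on $\|\theta^*\|\le1$ at the end.

The responses are the points of the sphere $\mathcal S$ of radius $\rho$, each being its own feature, and one further response $\star$. The reference policy is uniform on $\mathcal S$ and has $\pi_{\rm ref}(\star)/\pi_{\rm ref}(\mathcal S)=e^{-\lambda}$.

The feature of $\star$ at a prompt is determined by the *secret* that is current when the prompt arrives. A secret has the form
$$\zeta=\delta(\vartheta-m_0)+\xi,$$
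where $\xi\sim\mathcal N(0,I_d)$ is fresh and $m_0$ is the posterior mean, defined below, at the time of its creation. The feature is $f=\zeta/(5\sqrt d)$ if this has norm at most one, and $f=0$ otherwise.

If $\pi_\theta(\star|x)\le N^{-2}$, the oracle computes $F_x(\theta)$ and $\nabla F_x(\theta)$ with $\star$ omitted from the partition function. The error is at most $2N^{-2}$. Otherwise it answers exactly.

**The ideal run.** Some secrets will be *disclosed* for the purposes of the analysis. In the ideal run, any call on a prompt with an undisclosed secret omits $\star$, both in its sample and in its numerical answers. Other calls use the real oracle.

Let $\mathcal G$ consist of the learner's view so far and all disclosed data, and put $m=\mathbb E[\vartheta\mid\mathcal G]$. Secrets are managed as follows.

- *One epoch.* Create a new secret at the start of each round, and disclose none.
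- *General case.* Create a secret at the start. After each label, check whether $\delta\|m-m_0\|>\sqrt\ell$. If so, disclose $\zeta$, then disclose $\langle\vartheta,\zeta\rangle$, and then create a new secret.

In both cases, the only undisclosed secret that a call can involve is the current one. At every call and at the start of every round,
$$\delta\|m-m_0\|\le\sqrt\ell,\qquad\text{and the current }\xi\text{ is independent of }(\vartheta,\mathcal G).\tag{15}$$

Suppose $\zeta_1,\dots,\zeta_k$ have been disclosed, and let $m_1,\dots,m_k$ be the means at their creation. Ideal calls carry no information about $\vartheta$ beyond $\mathcal G$. By Bayes' rule, the posterior lives on the affine space where each $\langle\vartheta,\zeta_i\rangle$ has its disclosed value. Its density there is proportional to $e^{-W}$, with
$$W(\vart)=\tfrac12\|\vartheta\|^2+\tfrac12\sum_{i\le k}\|\zeta_i-\delta(\vartheta-m_i)\|^2-\sum_{\text{labels}}\log\sigma(y\tau\langle\vartheta,z\rangle).\tag{16}$$
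In particular, $\nabla^2W\succeq I$ on that space.

Fix $\vartheta$ and the sequence of vectors $\xi$. By (16), every secret is then a function of the earlier comparisons. We may thus take $x_t$ to be the round number together with the transcript of comparisons, and fix $\phi$ in advance. On transcripts that cannot occur in an ideal run, set $f=0$.

**Step 1: the response $\star$ stays hidden.** Consider an ideal call with an undisclosed secret. Write its parameter as $\theta=\|\theta\|u$, where $u$ is a $\mathcal G$-measurable unit vector. By (15) and Lemma B.5, $\langle u,\zeta\rangle$ has conditional mean at most $\sqrt\ell$ and is sub-Gaussian with variance proxy $2$. So, except with probability $e^{-9\ell/4}\le N^{-2}$,
$$\langle u,\zeta\rangle\le4\sqrt\ell,\qquad\text{and hence}\qquad\langle\theta,f\rangle\le\varepsilon\rho\|\theta\|.$$

By Lemma B.4(i), a fraction at least $\frac18e^{-4\varepsilon^2d}$ of $\mathcal S$ satisfies $\langle\theta,a\rangle\ge\varepsilon\rho\|\theta\|$. It follows that
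$$\pi_\theta(\star|x)\le8e^{4\varepsilon^2d-\lambda}=8N^{-3}\le N^{-2}.$$
The real and ideal numerical answers then agree, and the samples can be coupled to agree except with probability $N^{-2}$. Over all calls, the two runs coincide with probability at least $1-2/N$.

**Step 2: few secrets are disclosed.** The posterior means form a martingale with second moment at most $d$. Each disclosure ends an increment of norm greater than $\sqrt\ell/\delta$. These increments occupy disjoint intervals between stopping times, so orthogonality gives $\mathbb Ek\le d\delta^2/\ell$. In the general case,
$$\mathbb P(k\delta^2>1)\le d\delta^4/\ell=1/100.$$
In the one-epoch case, $k=0$.

**Step 3: the posterior remains wide.** Consider the start of a round with $K(t-1)\le Q$, and suppose $k\delta^2\le1$. By (14), the affine space has dimension $d'\ge d/2$.

Disclosed features are orthogonal to this space, so each compared feature difference projects onto it with norm at most $2\rho$. Since $\sigma'\le1/4$, the Hessian on the space satisfies
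$$\operatorname{tr}\nabla^2W\le(1+k\delta^2)d+\tau^2\rho^2Q\le3d.$$
Lemma B.5 gives
$$d/12\le\mathbb E\big[\|\vartheta-m\|^2\mid\mathcal G\big]\le d,\qquad\operatorname{Var}\big(\|\vartheta-m\|^2\mid\mathcal G\big)\le4d.$$
It also gives $\mathbb E\langle m,\vartheta-m\rangle^2\le\mathbb E\|m\|^2\le d$, and (15) gives $\mathbb E\langle\vartheta,\xi\rangle^2=d$.

By Step 2 and Chebyshev's inequality, for large $d$ the following hold together with probability at least $0.9$:
$$\langle\vartheta,\vartheta-m\rangle\ge d/13,\qquad\langle\vartheta,\xi\rangle\ge-10\sqrt d,\qquad\|\vartheta\|,\ \|\vartheta-m\|,\ \|\xi\|\le2\sqrt d.\tag{17}$$

**Step 4: missing $\star$ is costly.** On (17), we have $\|\theta^*\|\le2s\le1$. By (14) and (15), also $\|\zeta\|\le5\sqrt d$ and
$$\langle\vartheta,\zeta\rangle\ge\delta d/13-2\sqrt{d\ell}-10\sqrt d\ge\delta d/20.$$
The reward of $\star$ is thus at least $\delta s/100$, while rewards on $\mathcal S$ are at most $2s\rho$. For large $C$,
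$$\alpha\log\frac1{\pi^*(\mathcal S|x_t)}\ge\frac{\delta s}{100}-2s\rho-\alpha\lambda\ge\frac{\delta s}{200}.\tag{18}$$

In the ideal run, the learner answers with a point of $\mathcal S$. By Step 1, the real run has probability at least $1/2$ of satisfying $\|\theta^*\|\le1$ and (18) while answering in $\mathcal S$. Data processing gives
$$\mathrm{reg}_t\ge\pi^t(\mathcal S|x_t)\,\alpha\log\frac1{\pi^*(\mathcal S|x_t)}-\alpha\log2.$$
Hence
$$\mathbb E\big[\mathrm{reg}_t\,\mathbf 1\{\|\theta^*\|\le1\}\big]\ge\delta s/400-\alpha\log 2\gtrsim\delta s.$$
Conditioning on $\|\theta^*\|\le1$ completes the proof. ∎

**Proof of (a).** Here $\delta=1$. Take
$$\varepsilon^2=\min\Big\{\frac14,\frac1{2C\alpha d}\Big\},\qquad s=\max\Big\{C\alpha\varepsilon^2d,\ \varepsilon\sqrt{\frac{d^3}{\ell T}}\Big\}.$$
The hypotheses give (14), $s\le1/2$ and $Q\le T$. At least $Q/K$ rounds qualify in Proposition 2, so the regret is at least a constant times
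$$\frac{sQ}K=\frac1K\min\Big\{\frac{d\Gamma}{C\alpha},\ \varepsilon d\sqrt{\Gamma T}\Big\}.$$
This is the claim when $\varepsilon=1/2$. Otherwise $\alpha>2/(Cd)$, and $T\ge d^3$ implies
$$\varepsilon d\sqrt{\Gamma T}=\sqrt{d\Gamma T/(2C\alpha)}\gtrsim d\Gamma/\alpha.$$

**Proof of (b).** Take $\varepsilon=1/2$ and $s=\frac12d\sqrt{\Gamma/T}\le\frac12$, so that $Q=T$. Both conditions in (14) hold when $\alpha\le T^{-1/2}$ and $\Gamma$ is large. The regret is at least a constant times
$$\delta sT/K\asymp d\,\Gamma^{1/4}\sqrt T/K.\qquad∎$$

**The remark on linear bandits.** Use the action set $\mathcal S\cup\{f\}$ and the values of $\varepsilon,s$ from (b), with the appropriate $\delta$. A Gaussian reward observation contributes a convex quadratic to (16), whose Hessian on the affine space has trace at most $\tau^2\rho^2$. Steps 2 and 3 are therefore unchanged. Step 1 gives $\langle u,f\rangle\le\rho/2$, so the optimization oracle returns a point of $\mathcal S$; it also does so by convention at $\theta=0$. Step 4 gives a reward gap of at least $\delta s/200$ directly.

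### B.4 Technical Lemmas

**Lemma B.3** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). *Let $\|z_t\|\le2$ and $\Sigma_t=4I+\sum_{s<t}z_sz_s^\top$. Then*
$$\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le D,\qquad\sum_{t\le T}\|z_t\|^2_{\Sigma_t^{-1}}\le2D.$$
*Suppose also that, given the past and $z_t$, the variable $\epsilon_t$ is centered and lies in an interval of length one. Then, with probability at least $1-T^{-2}$, for all $t\le T+1$,*
$$\Big\|\sum_{s<t}\epsilon_sz_s\Big\|_{\Sigma_t^{-1}}^2\le\frac{D+4\log T}4.$$

**Lemma B.4** (Gaussian facts). *Let $X,X_i$ be independent standard normal scalars.*

*(i) $\mathbb P(X\ge y)\ge e^{-y^2}/4$ for $y\ge0$. For $0\le\varepsilon\le1/2$, a uniform unit vector in $\mathbb R^d$ has first coordinate at least $\varepsilon$ with probability at least $e^{-4\varepsilon^2d}/8$.*

*(ii) $\mathbb E\max_{i\le n}\|g_i\|^2\lesssim d+\log n$ and $\mathbb E\max_{i\le n}|X_i|\gtrsim\sqrt{\log_+n}$.*

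*(iii) The expectation of a seminorm $h$ under a centered Gaussian is monotone in its covariance. For independent centered $\epsilon_i$ with $|\epsilon_i|\le\varsigma$ and fixed vectors $v_i$,*
$$\mathbb E\,h\Big(\sum_i\epsilon_iv_i\Big)\le\varsigma\sqrt{\pi/2}\;\mathbb E\,h\Big(\sum_iX_iv_i\Big).$$

*Proof.* The scalar tail bound and (ii) are standard. For the sphere, normalize $(X_1,\dots,X_d)$ and use the independent events $X_1\ge2\varepsilon\sqrt d$ and $\sum_{i>1}X_i^2\le2d$. The latter has probability at least $1/2$.

Part (iii) follows from Jensen's inequality. A larger covariance amounts to adding an independent centered Gaussian. Each $\epsilon_i$ is a conditional mean of $\varsigma$ times a uniform sign, and such a sign is a conditional mean of $\sqrt{\pi/2}\,X_i$. ∎

**Lemma B.5** (Strongly log-concave laws). *Let $\vartheta$ have mean $m$ and density proportional to $e^{-W}$ on a $d'$-dimensional affine space. Suppose $W$ is smooth, $\nabla^2W\succeq I$ and $\operatorname{tr}\nabla^2W\le H<\infty$. Then, for every vector $u$ and smooth function $\varphi$,*
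$$\mathbb Ee^{\langle u,\vartheta-m\rangle}\le e^{\|u\|^2/2},\qquad\operatorname{Var}\varphi(\vartheta)\le\mathbb E\|\nabla\varphi(\vartheta)\|^2,\qquad\mathbb E\|\vartheta-m\|^2\ge d'^2/H.$$

*Proof.* The first two bounds follow from the Bakry–Émery criterion (Bakry et al., 2014, Chapters 4–5). For the third, integration by parts gives $\mathbb E\langle\nabla W,\vartheta-m\rangle=d'$ and $\mathbb E\|\nabla W\|^2=\mathbb E\operatorname{tr}\nabla^2W\le H$. Apply Cauchy–Schwarz. ∎
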